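\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\def\ep{\varepsilon}
\def\thh{\widehat\theta}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cP{\mathcal P}
\def\cV{\mathcal V}

\title{\bf Minimax Latent Bias in Linear Mixed Models using Signed Cluster Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear mixed model (LMM), outliers can enter through the errors and through the random effects. Sugasawa, Hui and Welsh bound the resulting latent bias of their hierarchical gamma-divergence estimator relative to a pseudo-true parameter, under a separation condition on the fitted model. We work in the same contamination model and bound the error relative to the true parameter, measuring separation at each level and at the true parameter only. A new estimator, defined by linear equations, has latent bias at most $O(\nu_1+\nu_2)+C\zeta_2\{\zeta_1/(2-3\zeta_1)\}^d$. Here $\nu_1,\nu_2$ are the overlaps between outliers and model at the two levels, $\zeta_1,\zeta_2$ bound the covariate-dependent contamination probabilities, and $d$ is the smallest number of responses that a random effect can move. The last term arises because outlying errors can mask an outlying random effect. We prove that no estimator can improve on any of these terms, apart from a factor of order at most $d\log(d+1)$ in the last. The estimator gives some clusters negative weight, and its masking bias is exponentially smaller than that of pairwise or marginal divergence methods. A variant attains the minimax rate when the clusters are large.
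\end{abstract}

\section{Introduction}\label{sec:intro}

Clustered and longitudinal data are routinely analyzed with linear mixed models (LMMs) whose random effects and errors are both normal. Such data can contain two kinds of outliers. An outlying error affects a single response, whereas an outlying random effect moves the responses of a cluster together. When a substantial share of the data is contaminated, a natural measure of robustness is the latent bias, that is, the distance between the limit of an estimator and its target. For models with a single level, $\gamma$-divergence and related methods keep the latent bias small whenever the outliers overlap little with the model \citep{FE2008,F2013}, even if the contamination probability depends on covariates \citep{KF2015,KF2018}.

Two families of robust methods for LMMs are relevant here. The first applies a robust criterion to the marginal distribution of a whole cluster \citep[e.g.,][]{S2020,L2022}, so that one gross error removes its cluster from the fit. The second avoids this loss by working with pairs of responses \citep{AY2016}; a recent general version is the composite density power divergence of \citet{GAB2026}. Minimax theory is also available for grouped data in which entire groups are corrupted arbitrarily \citep[e.g.,][]{T2026}, a setting in which separation plays no role.

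The closest work to ours is \citet{SHW2024}, who apply a $\gamma$-divergence at each level of the LMM. Their Theorem~1 states that, for bounded cluster sizes,
\begin{equation}\label{old}
\theta_\gamma^\dagger=\theta_\gamma^*+O(\nu)\qquad\text{if }\theta_\gamma^\dagger,\theta_\gamma^*\in\Omega_\nu .
\end{equation}
Here $\theta_\gamma^\dagger$ and $\theta_\gamma^*$ are the limits of their estimator with and without contamination, and $\Omega_\nu$ is the set of parameters at which the expected density weights of contaminated clusters are at most $\nu$. This statement does not control the distance to the true parameter $\theta^*$, and its hypothesis involves the unknown limit $\theta_\gamma^\dagger$. Moreover, $\nu$ does not become small merely because the outliers are far away (Section~\ref{sec:hgd}).

In this paper, we determine how accurately $\theta^*$ itself can be estimated under their contamination model. Let $\nu_1$ and $\nu_2$ be the overlaps of the outlying errors and outlying random effects with the corresponding true normal densities, and let $\zeta_1$ and $\zeta_2$ bound the two contamination probabilities. For $m$ clusters of bounded size, we construct an estimator satisfying
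\begin{equation}\label{new}
\|\thh-\theta^*\|\le O(\nu_1+\nu_2)+C\zeta_2\kappa^d+O_p(m^{-1/2}),
\qquad \kappa=\frac{\zeta_1}{2-3\zeta_1}.
\end{equation}
The integer $d$ depends on the random effects design, and equals the cluster size for a random intercept. The constant $C$ does not depend on the cluster size. The term $\zeta_2\kappa^d$ has no analogue in single-level models. It appears because outlying errors can cancel an outlying random effect, and it can be dropped when no such cancellation occurs. We prove a lower bound for all estimators which matches every term of \eqref{new}, up to a factor of order at most $d\log(d+1)$ in the middle term. We also give a bound whose constants are all free of the cluster sizes. Our upper bounds concern new estimators, and we do not claim them for the hierarchical $\gamma$-divergence estimator.

Several of our tools come from elsewhere. The estimating equations are an instance of Stein's method of moments \citep{E2023}, which \citet{FGS2023} applied to truncated normal vectors. Linear estimators with coefficients of alternating sign, and their duality with lower bounds, are familiar in population recovery \citep{MS2013,PSW2017}. The lower bounds in $\nu_1$ and $\nu_2$ use the classical two-point argument for contamination \citep{H1964,CGR2018}. To our knowledge, the masking term, its rate $\kappa^d$, and the two constructions which establish that rate are new.

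Section~\ref{sec:model} describes the model and the measures of separation. Section~\ref{sec:est} defines the estimators, Section~\ref{sec:rob} states their robustness properties and the lower bounds, and Section~\ref{sec:dis} discusses what remains open. The proofs are in the Supplementary Material that follows the references.

\section{Linear Mixed Models and Two-Level Contamination}\label{sec:model}

For independent clusters $i=1,\dots,m$, consider
\[
y_{ij}=x_{ij}^\top\beta+z_{ij}^\top b_i+\ep_{ij},\qquad j=1,\dots,n_i,
\]
where $x_{ij}\in\mathbb R^p$ and $z_{ij}\in\mathbb R^q$ are fixed and form the rows of $X_i$ and $Z_i$. Without contamination, $b_i\sim N(0,R)$ and $\ep_{ij}\sim N(0,\sigma^2)$. Write $\vartheta=(\sigma^2,{\rm vech}(R)^\top)^\top$, $\theta=(\beta^\top,\vartheta^\top)^\top$ and $n=\max_i n_i$. The covariance matrix $Z_iRZ_i^\top+\sigma^2I$ is linear in $\vartheta$, and we denote its $(j,k)$ entry by $s_{ijk}^\top\vartheta$.

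We adopt the contamination model of \citet{SHW2024}. The fixed effects equal $\beta^*$, the errors are independent given $b_i$, and
\begin{equation}\label{model}
\begin{split}
b_i&\sim(1-\zeta_{2i})N(0,R^*)+\zeta_{2i}\,\delta_i,\\
\ep_{ij}\mid b_i&\sim(1-\zeta_{1ij})N(0,\sigma^{*2})+\zeta_{1ij}\,\delta_{ij}(\cdot\mid b_i).
\end{split}
\end{equation}
A draw from $\delta_i$ or $\delta_{ij}$ is called outlying. These distributions and the probabilities $\zeta_{1ij},\zeta_{2i}$ are unknown, and may depend on $i$, $j$ and the covariates in any way. For some $M\ge3$, we assume the following.
\begin{itemize}
\item[(A1)] $\theta^*$ lies in the set $\Theta$ on which $\|\beta\|\le M$, and $\sigma^2$ and the eigenvalues of $R$ belong to $[1/M,M]$.
\item[(A2)] For all $i,j$, we have $\|x_{ij}\|\le M$, $\|z_{ij}\|\le M$ and $n_i>q$, and the eigenvalues of $X_i^\top X_i/n_i$ and $Z_i^\top Z_i/n_i$ are at least $1/M$.
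\item[(A3)] $\zeta_{1ij}\le\zeta_1$ and $\zeta_{2i}\le\zeta_2$, where $0<\zeta_1\le1/2$ and $0<\zeta_2\le1-1/M$.
\end{itemize}
Condition (A1) takes the place of the compactness condition (C4) of \citet{SHW2024}. Condition (A2) is their (C2) together with $n_i>q$, which separates $\sigma^2$ from $R$. Unless stated otherwise, a \emph{constant} is a positive number that depends only on $p$, $q$ and $M$. The constants $c$ and $C$ may change from line to line.

\subsection{Overlap and masking}

For $\gamma>0$, we measure the overlap at each level by a powered density, in the manner of \citet{FE2008}:
\begin{align*}
\nu_1&=\max_{i,j}\sup_b\ \zeta_{1ij}\int\exp\{-\gamma e^2/(2\sigma^{*2})\}\,\delta_{ij}(de\mid b),\\
\nu_2&=\max_i\ \zeta_{2i}\int\exp(-\gamma b^\top R^{*-1}b/2)\,\delta_i(db).
\end{align*}
These quantities involve no estimator. Both tend to zero as the outliers move away from the origin, however large the contamination probabilities are.

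Small overlaps do not guarantee that a contaminated cluster looks unusual. In a random intercept model, a cluster whose intercept is shifted by $a$ and whose errors are all shifted by $-a$ appears clean for every $a$. The number of outlying errors needed for such masking is
\[
d_i=\min_{v\ne0}\#\{j:z_{ij}^\top v\ne0\}.
\]
Thus $d_i=n_i$ for a random intercept, and $d_i=n_i-q+1$ when every $q$ rows of $Z_i$ are linearly independent. Let $d=\min_i d_i$. By compactness of the unit sphere, there is $\tau\in(0,M]$ such that
\begin{equation}\label{tau}
\#\{j:|z_{ij}^\top v|\ge\tau\}\ge d\qquad\text{for all $i$ and all unit vectors $v$.}
\end{equation}

\subsection{Connections to hierarchical $\gamma$-divergence}\label{sec:hgd}

The set $\Omega_\nu$ in \eqref{old} is defined through the unnormalized weights
\[
\sum_j\phi(y_{ij};x_{ij}^\top\beta+z_{ij}^\top\tilde b_i,\sigma^2)^\gamma
\qquad\text{and}\qquad \phi_q(\tilde b_i;0,R)^\gamma,
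\]
where $\phi,\phi_q$ are normal densities and $\tilde b_i$ is the profiled random effect. Both must have expectation at most $\nu$ for, among others, a cluster with an outlying random effect and clean errors. However, the two cannot be small together. Let $\bar w$ and $\bar u$ be the average weights per response and per cluster. With these held fixed, as they are in the limit, profiling maximizes
\[
\bar w^{-1}\sum_j\phi(y_{ij};x_{ij}^\top\beta+z_{ij}^\top b,\sigma^2)^\gamma+\bar u^{-1}\phi_q(b;0,R)^\gamma
\]
over $b$. The value at $b=0$ is at least one, and taking expectations gives $\nu\ge\min(\bar w,\bar u)/2$ wherever the outliers lie. This is why we work with $\nu_1$ and $\nu_2$.

\section{Robust Estimation}\label{sec:est}

\subsection{Linear estimating equations}

Fix once and for all a twice continuously differentiable $\omega:\mathbb R\to[0,1]$ which equals one on $[-1,1]$ and zero outside $(-2,2)$. For $K\ge2K_0\ge2$, define a narrow window $h(t)=\omega(t/K_0)$ and a wide window $w(t)=\omega(t/K)$. Individual responses are weighted by $h$. Cluster $i$ receives a weight $u_i(y)=U_i\{w(y_1),\dots,w(y_{n_i})\}$, where $U_i$ is a continuously differentiable function chosen below.

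For a function $H$ of $y\in\mathbb R^{n_i}$, with partial derivatives $\partial_lH$, let
\[
T_{ij}H=(y_j-x_{ij}^\top\beta)H-\sum_{l=1}^{n_i}(s_{ijl}^\top\vartheta)\,\partial_lH .
\]
With $a_{ijk}=n_i^{-2}+n_i^{-1}1\{j=k\}$, define
\begin{equation}\label{psi}
\psi_i(y;\theta)=
\begin{pmatrix}
n_i^{-1}\sum_j x_{ij}\,T_{ij}\{u_i(y)h(y_j)\}\\[3pt]
\sum_{j,k}a_{ijk}\,s_{ijk}\,T_{ij}\{u_i(y)h(y_j)h(y_k)y_k\}
\end{pmatrix}.
\end{equation}
The derivative terms correct exactly for the weighting. They continue to do so when any fixed subset of the responses is moved outside the wide window, so the contamination probabilities need not be estimated. The estimator and its population version are
\[
\thh\in\mathop{\rm argmin}_{\theta\in\Theta}\Big\|\sum_i\psi_i(y_i;\theta)\Big\|,
\qquad
\theta^\dagger\in\mathop{\rm argmin}_{\theta\in\Theta}\Big\|\sum_iE\psi_i(y_i;\theta)\Big\|,
\]
and $\theta^\dagger-\theta^*$ is the latent bias. Since $\psi_i$ is affine in $\theta$, computing $\thh$ is a least squares problem over a convex set.

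\subsection{Signed cluster weights}

In each cluster, choose a set $\cA_i$ of $q$ indices for which the $z_{ij}$ are linearly independent. Let $\lambda=\zeta_1/(2-\zeta_1)$, and put $\lambda_{ij}=0$ for $j\in\cA_i$ and $\lambda_{ij}=\lambda$ otherwise. The signed weight is
\begin{equation}\label{signed}
u_i(y)=\prod_{j=1}^{n_i}\{(1+\lambda_{ij})w(y_j)-\lambda_{ij}\}.
\end{equation}
Each gross outlier outside $\cA_i$ therefore multiplies the weight of its cluster by $-\lambda$.

To see the reason for this choice, consider a response that has been moved far away by an outlying random effect. An outlying error returns it to the window with some unknown probability in $[0,\zeta_1]$. The mean of its factor then lies in $[-\lambda,\lambda]$, and $\lambda$ is the value that centers this interval at zero. With a clean random effect, the mean is about $1-2\lambda$ or more. The ratio $\lambda/(1-2\lambda)$ equals $\kappa$. In effect, the partly masked clusters, which can be seen, are used to cancel the fully masked clusters, which cannot.

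\subsection{Majority weights for large clusters}

The relative variance of \eqref{signed} can grow exponentially with $n_i$, so for large clusters we use a different weight. Let $\tau_0=(2M)^{-1/2}$, and let $\cV$ be a smallest $\tau_0/(2M)$-net of the unit sphere in $\mathbb R^q$. For $v\in\cV$, let $S_{iv}=\{j:|z_{ij}^\top v|\ge\tau_0\}$. Condition (A2) gives $n_i/M\le M^2|S_{iv}|+n_i\tau_0^2$, so that $|S_{iv}|\ge n_i/(2M^3)$. The majority weight is
\begin{equation}\label{majority}
u_i(y)=\prod_{v\in\cV}\Big(\frac1{|S_{iv}|}\sum_{j\in S_{iv}}w(y_j)-\frac12\Big)_+^3 .
\end{equation}

\section{Robustness Properties}\label{sec:rob}

Our main result covers both the worst case and the case in which no masking occurs. For the latter, let $\nu_0$ be the largest, over $i$ and $j$, of the probabilities
\[
P(\ep_{ij}\text{ is outlying},\ |y_{ij}|<2K)
\qquad\text{and}\qquad
P\Big(b_i\text{ is outlying},\ \max_{l\in\cA_i}|y_{il}|<2K\Big).
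\]
This measures the overlap on the scale of the observed responses.

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and use the weights \eqref{signed}. There are constants $K_0,K_1,C$ such that the following holds for all $K\ge K_1[\log\{n/(\zeta_1\zeta_2)\}]^{1/2}$, $\gamma>0$ and $\alpha\in(0,1)$. Let
\[
B=\min\Big\{e^{C\gamma K^2/\tau^2}(n\nu_1+\nu_2)+\zeta_2\kappa^d,\ \ n(1+2\kappa)^n\nu_0\Big\}.
\]
Then $\|\theta^\dagger-\theta^*\|\le C(1+n/K)B$ and, with probability at least $1-\alpha$,
\[
\|\thh-\theta^*\|\le C\Big(1+\frac nK\Big)\bigg\{B+(1+2\kappa)^n\sqrt{\frac{\log(2/\alpha)}m}\bigg\}.
\]
\end{thm}

If $n$ and $1/\tau$ are bounded, any fixed admissible $K\ge n$ gives \eqref{new}. With the smallest admissible $K$, the factors multiplying $\nu_1$ and $\nu_2$ are polynomial in $n$. The second entry of $B$ shows that the latent bias is zero without contamination, and is $O(\nu_0)$ in general. This is the counterpart of \eqref{old}, with the true parameter as the target and with no assumption on $\theta^\dagger$. Note also that the estimator does not depend on $\gamma$, and that the theorem holds for any pair $(d,\tau)$ satisfying \eqref{tau}.

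The next result removes the cluster sizes from all the constants. It applies, for instance, when the clusters are so large that nearly all of them contain outliers.

\begin{thm}\label{thm:large}
Assume (A1)--(A3) with $\zeta_1\le1/2-1/M$, and use the weights \eqref{majority}. There are constants $K_0,K,c,C$ such that the following holds for all $\gamma>0$ and $\alpha\in(0,1)$. Let $B'=e^{C\gamma}(\nu_1+\nu_2)+\exp(-c\min_in_i)$. Then $\|\theta^\dagger-\theta^*\|\le CB'$ and, with probability at least $1-\alpha$,
\[
\|\thh-\theta^*\|\le C\big\{B'+\sqrt{\log(2/\alpha)/m}\big\}.
\]
\end{thm}

We now turn to optimality. Fix $\gamma>0$, a design satisfying (A2), and numbers $\bar\nu_1\in(0,\zeta_1]$ and $\bar\nu_2\in(0,\zeta_2]$. Let $\cP$ be the class of models \eqref{model} that satisfy (A1), (A3), $\nu_1\le\bar\nu_1$ and $\nu_2\le\bar\nu_2$.

\begin{thm}\label{thm:lower}
Let $\bar d=\max_id_i$. There is a constant $c$ such that, for every $m$ and every estimator $\tilde\theta$, there is a model in $\cP$ under which
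\[
\|\tilde\theta-\theta^*\|\ge c\bigg[\bar\nu_1+\bar\nu_2+\min\Big\{\zeta_2,\frac1{\bar d\log(\bar d+1)}\Big\}\kappa^{\bar d}+\frac1{\sqrt m}\bigg]
\]
with probability at least $1/4$.
\end{thm}

In particular, for fixed $\gamma$, Theorem~\ref{thm:large} attains the minimax rate $\bar\nu_1+\bar\nu_2+m^{-1/2}$ once $\min_in_i\ge C\log m$. For clusters of fixed size, no estimator has latent bias $O(\nu_1+\nu_2)$. To summarize the latter case, suppose that all clusters share one design and that $\bar\nu_1=\bar\nu_2=\bar\nu$. Define the minimax latent bias by
\[
\cB(\bar\nu)=\limsup_{m\to\infty}\ \inf_{\tilde\theta}\ \sup_{\cP}E\|\tilde\theta-\theta^*\| .
\]

\begin{cor}\label{cor}
(i) For every design satisfying (A2),
\[
c\min\Big\{\zeta_2,\frac1{d\log(d+1)}\Big\}\kappa^d\ \le\ \lim_{\bar\nu\downarrow0}\cB(\bar\nu)\ \le\ C\zeta_2\kappa^d .
\]
(ii) In the random intercept model with $\zeta_1\le1/2-1/M$, let $\epsilon=\bar\nu+\kappa^n$. Then $\cB(\bar\nu)/\epsilon$ and its reciprocal are at most $C'\{\log(3+1/\epsilon)\}^{C'}$, where $C'$ depends only on $p,M,\gamma,\zeta_1,\zeta_2$.
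\end{cor}

Finally, we examine the two families of methods described in Section~\ref{sec:intro}.

\begin{prp}\label{prp}
Fix the design of one cluster, satisfying (A2), and let $d=d_i$. All models below are of the form \eqref{model} and satisfy (A3).

(i) There are $\theta_\pm\in\Theta$ with $\|\theta_+-\theta_-\|\ge c\zeta_2\zeta_1^2$ and the following property. For every $\bar\nu>0$, there are two sequences of models, with true parameters $\theta_+$ and $\theta_-$ and with $\nu_1,\nu_2\le\bar\nu$, whose bivariate margins converge in total variation to the same limits.

(ii) There are $\theta_\pm\in\Theta$ with $\|\theta_+-\theta_-\|\ge c\zeta_2\{\zeta_1/(1-\zeta_1)\}^d$, and two sequences of models with these true parameters and with $\nu_1,\nu_2\to0$, along which $Ef(y_i)$ has the same limit for every continuous $f$ vanishing at infinity.
\end{prp}

Pairwise composite criteria depend only on the margins in (i). The marginal density power and $\gamma$-divergence criteria depend only on the expectations in (ii). A functional that is continuous in these quantities has the same limit along both sequences, so its worst-case latent bias is at least $\|\theta_+-\theta_-\|/2$. For $\zeta_1=0.1$, the masking bias is thus at least of order $10^{-2}\zeta_2$ for pairwise methods and $9^{-d}\zeta_2$ for marginal methods, against $17^{-d}\zeta_2$ for the signed weights.

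\section{Discussion}\label{sec:dis}

Under contamination at both levels of an LMM, the latent bias has two sources: the overlap between the outliers and the model, and the masking of outlying random effects by outlying errors. The first is linear in $\nu_1+\nu_2$. The second decays at the exponential rate $\kappa^d$, which signed weights attain and no estimator can improve. Since $\kappa=1$ at $\zeta_1=1/2$, Theorem~\ref{thm:lower} also shows that exponential decay is possible only below this level.

Several questions remain. The bounds in Corollary~\ref{cor}(i) agree up to constants when $\zeta_2d\log(d+1)\le1$, but otherwise differ by a factor of order at most $d\log(d+1)$. We have not found the best trade-off between masking bias and variance when the cluster sizes grow but stay below $C\log m$. The estimators use the bound $M$, and the signed weights also use $\zeta_1$; it would be useful to choose these from the data. Our constants are not optimized, and we have not studied efficiency, numerical performance or the prediction of random effects.

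\newpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelem}{S\arabic{lem}}

Sections~\ref{s:red}--\ref{s:large} prove the upper bounds, and Section~\ref{s:lower} proves the lower bound. Section~\ref{s:rest} proves the remaining statements. When a single cluster is considered, we often omit the index $i$.

\section{Analysis of the estimating equations}\label{s:red}

We generate a cluster as follows. Draw independently $b^*\sim N(0,R^*)$, $\ep^*_l\sim N(0,\sigma^{*2})$, and indicators $I_0,I_1,\dots,I_{n_i}$ with $P(I_0=0)=\zeta_{2i}$ and $P(I_l=0)=\zeta_{1il}$. Set $b=b^*$ if $I_0=1$, and $\ep_l=\ep_l^*$ if $I_l=1$. Otherwise draw them from the contamination distributions. Besides the observed vector $y$, define
\[
y^*=X\beta^*+Zb^*+\ep^*,\qquad
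y_l^\circ=\begin{cases}y_l^*&\text{if }I_0=I_l=1,\\ 3K&\text{otherwise.}\end{cases}
\]
Thus $y^\circ$ is the cluster with every contaminated response moved outside the window.

By an \emph{elementary term} of the first or second kind, we mean respectively
\[
F(y)=f(y_j,y_k)\,u(y)\qquad\text{or}\qquad F(y)=f(y_j,y_k)\sum_lc_l\,\partial_lu(y).
\]
Here $|c_l|\le1$, $|f|\le1$, $f=0$ unless $|y_j|,|y_k|<2K_0$, and $j=k$ is allowed. Such a term is unchanged when a coordinate with $|y_l|\ge2K$ is replaced by $3K$. Let $J_i(y)=-\partial\psi_i/\partial\theta^\top$, which does not depend on $\theta$. By the product rule, each entry of $\psi_i(y;\theta^*)$ and $J_i(y)$ is a linear combination of elementary terms whose absolute coefficients sum to at most $CK_0^2$.

\begin{lem}\label{lem:red}
Assume (A1) and (A2), and let $\rho_0$ be a constant. There are constants $K_0,\epsilon_0,C$ with the following property. Suppose that $G_i>0$, $\rho_{ijk}\in[\rho_0,9]$, $\epsilon_1$ and $L$ are such that every elementary term of every cluster $i$ satisfies:
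\begin{itemize}
\item[(a)] $|EF(y^\circ)-G_i\rho_{ijk}Ef(y_j^*,y_k^*)|\le G_i\epsilon_0$ for the first kind, and $|EF(y^\circ)|\le G_i\epsilon_0$ for the second kind;
\item[(b)] $|EF(y)-EF(y^\circ)|\le G_i\epsilon_1$;
\item[(c)] $\sup|F|\le L\min_{i'}G_{i'}$.
\end{itemize}
Then $\|\theta^\dagger-\theta^*\|\le C\epsilon_1$, and $\|\thh-\theta^*\|\le C\{\epsilon_1+L\sqrt{\log(2/\alpha)/m}\}$ with probability at least $1-\alpha$.
\end{lem}

\begin{proof}
\emph{Step 1: $E\psi_i(y^\circ;\theta^*)=0$.}
We use Stein's identity \citep{St1981}: if $Y\sim N(\mu,\Sigma)$ and $H$ is bounded with bounded continuous gradient, then $E\{(Y_j-\mu_j)H(Y)\}=\sum_l\Sigma_{jl}E\,\partial_lH(Y)$. Condition on the indicators, and let $S=\{l:I_0=I_l=1\}$. Let $H$ be a function to which $T_{ij}$ is applied in \eqref{psi}. If $j\notin S$, then $H$ and its gradient vanish at $y^\circ$. If $j\in S$, then $H(y^\circ)$ is a function of the normal vector $(y_l^*)_{l\in S}$, and $\partial_lH(y^\circ)=0$ for $l\notin S$. Stein's identity for this vector shows that $T_{ij}H(y^\circ)$ has conditional mean zero at $\theta^*$.

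\emph{Step 2: the Jacobian.}
By (a), and up to an error $CK_0^2\epsilon_0$, the matrix $EJ_i(y^\circ)/G_i$ is obtained by setting $u\equiv1$, taking the expectation at $y^*$, and multiplying the $(j,k)$ summand by $\rho_{ijk}$. In the first block of \eqref{psi}, we read $k=j$. Replacing $h$ by $1$ then changes a summand only when $\max(|y_j^*|,|y_k^*|)>K_0$, and by at most $C(1+|y_k^*|)$ times its coefficient $n_i^{-1}$ or $a_{jk}$. By the Cauchy--Schwarz and Chebyshev inequalities, this costs at most $C/K_0$. Since $T_{ij}1=y_j-x_j^\top\beta$ and $T_{ij}y_k=(y_j-x_j^\top\beta)y_k-s_{jk}^\top\vartheta$, we obtain
\begin{equation}\label{jac}
\|EJ_i(y^\circ)/G_i-J_i^0\|\le C/K_0+CK_0^2\epsilon_0,
\end{equation}
where $C$ does not depend on $K_0$ and
\[
J_i^0=\begin{pmatrix}
n_i^{-1}\sum_j\rho_{jj}x_jx_j^\top&0\\[2pt]
\sum_{j,k}a_{jk}\rho_{jk}(x_k^\top\beta^*)s_{jk}x_j^\top&\sum_{j,k}a_{jk}\rho_{jk}s_{jk}s_{jk}^\top
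\end{pmatrix}.
\]
This matrix is bounded, and its upper diagonal block has eigenvalues at least $\rho_0/M$.

For the lower diagonal block, take $s\in\mathbb R$ and a symmetric $q\times q$ matrix $V$, and put $D=ZVZ^\top+sI$. The quadratic form of the block at $(s,{\rm vech}\,V)$ is at least $\rho_0Q$, where $Q=n_i^{-2}\|D\|_F^2+n_i^{-1}\sum_jD_{jj}^2$. Now $s$ is an eigenvalue of $D$ with multiplicity at least $n_i-q\ge n_i/(q+1)$, so $\sqrt{n_i}|s|\le\sqrt{q+1}\|D\|_F$. Hence
\[
\|V\|_F\le\frac M{n_i}\|ZVZ^\top\|_F\le\frac M{n_i}\big(\|D\|_F+\sqrt{n_i}|s|\big)\le C\sqrt Q,
\]
and $|s|\le\min_j|D_{jj}|+M^2\|V\|_F\le C\sqrt Q$. The lower block therefore also has eigenvalues at least $c$. Because of the triangular form, every convex combination of the $J_i^0$ has smallest singular value at least some constant $3c_1$. We choose $K_0$, and then $\epsilon_0$, so that the right side of \eqref{jac} is at most $c_1$.

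\emph{Step 3: conclusion.}
Let $G=\sum_iG_i$, $\Psi(\theta)=G^{-1}\sum_i\psi_i(y_i;\theta)$, $J=G^{-1}\sum_iJ_i(y_i)$ and $J^0=G^{-1}\sum_iG_iJ_i^0$. Steps 1 and 2, together with (b), give
\[
\|E\Psi(\theta^*)\|\le C\epsilon_1,\qquad\|EJ-J^0\|\le c_1+C\epsilon_1 .
\]
By (c), each entry of $\Psi(\theta^*)$ and $J$ is a sum of $m$ independent terms bounded by $CL/m$. Put $\epsilon_2=\epsilon_1+L\sqrt{\log(2/\alpha)/m}$. Hoeffding's inequality and a union bound over the entries give $\|\Psi(\theta^*)\|\le C\epsilon_2$ and $\|J-J^0\|\le c_1+C\epsilon_2$ with probability at least $1-\alpha$. If $C\epsilon_2\le c_1$, then on this event
\[
c_1\|\thh-\theta^*\|\le\|J(\thh-\theta^*)\|=\|\Psi(\thh)-\Psi(\theta^*)\|\le2\|\Psi(\theta^*)\|\le2C\epsilon_2 .
\]
If $C\epsilon_2>c_1$, the claim holds because $\Theta$ is bounded. The same argument with $E\Psi$ and $EJ$ bounds $\|\theta^\dagger-\theta^*\|$.
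\end{proof}

We record two facts for use below. First, by Markov's inequality, for all $r>0$,
\begin{equation}\label{markov}
\zeta_{1il}\,\delta_{il}([-r,r]\mid b)\le e^{\gamma Mr^2/2}\nu_1,\qquad
\zeta_{2i}\,\delta_i(\|b\|\le r)\le e^{\gamma Mr^2/2}\nu_2 .
\end{equation}
Second, once $K$ exceeds a suitable constant, we have $K\ge\max(M^2,2K_0)$, and each of the events $|y_l^*|>K$, $|\ep_l^*|>K$ and $\|b^*\|>K/M$ has probability at most $t_K=e^{-cK^2}$.

Given $b$, we call response $l$ \emph{displaced} if $|x_l^\top\beta^*+z_l^\top b|>3K$. This holds whenever $|z_l^\top b|>4K$. Writing $\pi_l=P(|y_l|<2K\mid b)$, we have
\begin{equation}\label{disp}
\pi_l\le\zeta_1+t_K\qquad\text{if $l$ is displaced.}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

We verify the conditions of Lemma~\ref{lem:red} with $\rho_0=1$. Put
\[
W_l=(1+\lambda_{il})w(y_l)-\lambda_{il},\qquad g_l=1-(1+\lambda_{il})\zeta_{1il},\qquad G_i=(1-\zeta_{2i})\prod_lg_l,
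\]
and let $W_l'$ be the derivative of $W_l$ in $y_l$. The definitions of $\lambda$ and $\kappa$ give
\[
(1+\lambda)\zeta_1=2\lambda,\qquad \zeta_1/2\le\kappa\le1,\qquad
g_l\ge1-2\lambda=\frac\lambda\kappa=\frac1{1+2\kappa}\ge\frac13\ge\lambda .
\]
Where $f\ne0$, we have $W_j=W_k=1$ and $W_j'=W_k'=0$. A term of the first kind is therefore the product $f\prod_{l\notin\{j,k\}}W_l$. A term of the second kind is a sum of at most $n$ such products, in each of which one factor $W_l$ is replaced by $c_lW_l'$. Since $|W_l|\le1$, $|W_l'|\le C/K$ and $G_i\ge M^{-1}(1+2\kappa)^{-n}$, condition (c) holds with $L=C(1+n/K)(1+2\kappa)^n$.

\medskip\noindent\emph{Condition (a).}
If $I_0=0$, then $F(y^\circ)=0$. Condition on $I_0=1$ and on $y^*$, and average over $I_1,\dots,I_{n_i}$. The factor $f$ becomes $f(y_j^*,y_k^*)\prod_{l\in\{j,k\}}(1-\zeta_{1il})$. The factor $W_l$ becomes
\[
(1+\lambda_{il})(1-\zeta_{1il})w(y_l^*)-\lambda_{il},
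\]
which lies in $[-g_l,g_l]$ and equals $g_l$ when $|y_l^*|\le K$. The factor $W_l'$ becomes a quantity bounded by $Cg_l1\{|y_l^*|>K\}$. Let $\rho_{ijk}=\prod_{l\in\{j,k\}}(1-\zeta_{1il})/g_l$, which lies in $[1,9]$. By a union bound over $l$, both quantities in (a) are at most $CG_int_K$. We choose $K_1$ so large that $Cnt_K\le\epsilon_0$ and $nt_K\le\zeta_1\zeta_2$ for all admissible $K$.

\medskip\noindent\emph{Condition (b), second entry of $B$.}
If $I_0=1$ and every response with an outlying error has $|y_l|\ge2K$, then $F(y)=F(y^\circ)$. If $I_0=0$ and $|y_l|\ge2K$ for some $l\in\cA_i$, then $u$ and its gradient vanish at $y$, so $F(y)=0=F(y^\circ)$. The remaining event has probability at most $(n+1)\nu_0$. Hence (b) holds with $\epsilon_1=2(n+1)L\nu_0$.

\medskip\noindent\emph{Condition (b), first entry of $B$.}
Let $r=4K/\tau$, $\Lambda=\exp\{\gamma M(5K+Mr)^2/2\}$ and $\eta=\Lambda\nu_1$. Since $\tau\le M$, we have $\Lambda\le e^{C\gamma K^2/\tau^2}$. We may assume $n\eta\le1$, as otherwise the first entry of $B$ exceeds one and the bounds that use it are trivial.

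Suppose that $l$ is not displaced, or that $\|b\|\le r$. Then $|y_l|<2K$ forces $|\ep_l|\le5K+Mr$, and \eqref{markov} gives
\begin{equation}\label{leak}
P(I_l=0,\ |y_l|<2K\mid b)\le\eta .
\end{equation}
In particular, $\pi_l\le1-\zeta_{1il}+1/n$ if $l$ is not displaced. If $l$ is displaced, then $\pi_l\le\zeta_1(1+1/n)$ by \eqref{disp}. For $l\notin\cA_i$,
\[
-\lambda\le E(W_l\mid b)\le(1+\lambda)\pi_l-\lambda .
\]
The right side is at most $g_l+2/n$ in the first case, and at most $\lambda(1+2/n)$ in the second. Let $e_l=\kappa$ if $l$ is displaced and $e_l=1$ otherwise. Since $\lambda\le\kappa g_l$ and $g_l\ge1/3$, it follows that
\begin{equation}\label{fac1}
|E(W_l\mid b)|\le(1+6/n)e_lg_l\quad(l\notin\cA_i),\qquad\pi_l\le12e_lg_l\quad(\text{all }l).
\end{equation}
The other factors satisfy
\begin{equation}\label{fac2}
|E(W_l\mid b)|\le\pi_l\quad(l\in\cA_i),\qquad
|E(f\mid b)|\le\prod_{l\in\{j,k\}}\pi_l,\qquad
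|E(W_l'\mid b)|\le C\pi_l/K .
\end{equation}
In each product, \eqref{fac2} is needed for at most $q+3$ indices. The responses are independent given $b$, and $(1+6/n)^n\le e^6$. Therefore
\begin{equation}\label{key}
|E\{F(y)\mid b\}|\le C(1+n/K)\,G_i\,\kappa^{N(b)},
\end{equation}
where $N(b)$ is the number of displaced responses. Given also $I_0=1$, the bounds \eqref{fac1}--\eqref{key} hold for $y^\circ$ as well, because $|y_l^\circ|<2K$ implies $|y_l|<2K$. By \eqref{tau}, $N(b)\ge d$ whenever $\|b\|>r$.

We split $EF(y)-EF(y^\circ)$ over three events, and state each bound as a multiple of $C(1+n/K)G_i$.
\begin{itemize}
\item On $\{I_0=0\}$, we have $F(y^\circ)=0$. By \eqref{markov} and \eqref{key}, the part $\|b\|\le r$ contributes at most $\Lambda\nu_2$, and the part $\|b\|>r$ at most $\zeta_2\kappa^d$.
\item The event $\{I_0=1,\|b\|>r\}$ has probability at most $t_K\le\zeta_2$. By \eqref{key} for $y$ and $y^\circ$, it contributes at most $\zeta_2\kappa^d$.
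\item On $\{I_0=1,\|b\|\le r\}$, inequality \eqref{leak} holds for all $l$. Passing from $y$ to $y^\circ$ changes the conditional means of $f$ and $W_l$ by at most $C\eta$, and that of $W_l'$ by at most $C\eta/K$. Replace the at most $n$ factors of each product one at a time, bounding the others by \eqref{fac1} and \eqref{fac2}. As $g_l\ge1/3$ and $e_l\le1$, the contribution is at most $n\eta$.
\end{itemize}
Thus (b) holds with $\epsilon_1=C(1+n/K)\{\Lambda(n\nu_1+\nu_2)+\zeta_2\kappa^d\}$. Applying Lemma~\ref{lem:red} with the smaller of the two values of $\epsilon_1$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:large}}\label{s:large}

Since $|\cV|\le C$ and $|S_{iv}|\ge cn_i$, the function $U$ defined by \eqref{majority} satisfies
\begin{equation}\label{smooth}
0\le U\le1,\qquad|\partial_lU|\le C/n_i,\qquad|\partial_l\partial_{l'}U|\le C/n_i^2
\qquad\text{on }[0,1]^{n_i}.
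\end{equation}
Take $G_i=1-\zeta_{2i}\ge1/M$. Then condition (c) of Lemma~\ref{lem:red} holds with $L=C$.

Let $\rho_{ijk}=E\{I_jI_kU(I_1,\dots,I_{n_i})\}\le1$. For nonnegative increasing functions of independent variables, the mean of the product is at least the product of the means \citep{Ha1960}. Together with Jensen's inequality and $1-\zeta_1-1/2\ge1/M$, this gives $\rho_{ijk}\ge M^{-3|\cV|}/4$. We take this number as $\rho_0$. On $\{I_0=1\}$, we have $f(y_j^\circ,y_k^\circ)=I_jI_kf(y_j^*,y_k^*)$ and, by \eqref{smooth},
\[
|u(y^\circ)-U(I_1,\dots,I_{n_i})|+\sum_l|\partial_lu(y^\circ)|\le\frac C{n_i}\sum_l1\{|y_l^*|>K\}.
\]
The indicators are independent of $y^*$, so both quantities in (a) are at most $CG_it_K$. We fix a constant $K$ with $Ct_K\le\epsilon_0$ and $t_K\le1/(2M)$.

For (b), let $r=8K/\tau_0$. If $\|b\|>r$, choose $v\in\cV$ within $\tau_0/(2M)$ of $b/\|b\|$. Every $l\in S_{iv}$ has $|z_l^\top b|\ge\tau_0\|b\|/2>4K$, so $\pi_l\le1/2-1/(2M)$ by \eqref{disp}. Both $F(y)$ and $F(y^\circ)$ vanish unless more than half of the responses in $S_{iv}$ have $|y_l|<2K$. By Hoeffding's inequality, this has conditional probability at most $e^{-cn_i}$.

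The event $\{I_0=0,\|b\|\le r\}$ has probability at most $e^{C\gamma}\nu_2$ by \eqref{markov}. On $\{I_0=1,\|b\|\le r\}$, let $O=\{l:I_l=0,\ |y_l|<2K\}$. Then $P(l\in O\mid b)\le e^{C\gamma}\nu_1$ by \eqref{markov}, and \eqref{smooth} gives
\[
|F(y)-F(y^\circ)|\le C\big(1\{j\in O\}+1\{k\in O\}+|O|/n_i\big)
\]
for terms of both kinds. Hence (b) holds with $\epsilon_1=CB'$, and Lemma~\ref{lem:red} applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{s:lower}

Suppose that two models in $\cP$ have parameters at least $2t$ apart, and data distributions within total variation distance $1/2$. Then any estimator has error at least $t$ with probability at least $1/4$ under one of them. It suffices to find such a pair for each of the four terms, and to use the pair for the largest term.

Unless stated otherwise, we take $\beta=0$, $\sigma^2=1$ and $R_\pm=e^{\pm t}I_q$ with $0<t\le1/2$. These parameters lie in $\Theta$ and are at least $2t$ apart. Let $\varphi_\pm$ be the density of $N(0,R_\pm)$, and write $\varphi_\pm=\bar\varphi\pm\Delta$. Then $\int\Delta=0$ and $\Delta/\bar\varphi=\tanh\{(\|b\|^2\sinh t-qt)/2\}$. With $V(b)=q+\|b\|^2$, we obtain
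\begin{equation}\label{delta}
|\Delta|\le\min(1,tV)\,\bar\varphi,\qquad\int Ve^{V/8}\bar\varphi\le C,\qquad\int|\Delta|\le Ct .
\end{equation}

\subsection{The sampling and overlap terms}

Without contamination, the Kullback--Leibler divergence between the two laws of $(b_1,\dots,b_m)$ is at most $Cmt^2$. By the data processing and Pinsker inequalities, we may take $t=cm^{-1/2}$.

For $\bar\nu_2$, let $\Gamma=\int|\Delta|$. The density $\{\varphi_\pm+(|\Delta|\mp\Delta)\}/(1+\Gamma)$ does not depend on the sign, and is a contamination of $\varphi_\pm$ with probability at most $\Gamma$. An overlap never exceeds the corresponding contamination probability, so we may take $t=c\bar\nu_2$. For $\bar\nu_1$, apply the same construction to the errors, with $\sigma^2=e^{\pm t}$ and $R=I_q$.

\subsection{Linear relations between clean and outlying random effects}

Fix a cluster, and write $\zeta=\zeta_1$. Choose $v$ such that $D=\{l:z_l^\top v\ne0\}$ has $d_i$ elements. For $a>0$, $b\in\mathbb R^q$ and an integer $r\ge0$, let $P_l^r=N\{z_l^\top(b+rav),1\}$.

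A \emph{type} is a pair $T=(r,(o_l)_{l\in D})$ of nonnegative integers with $o_l\ne r$ for all $l$. It is \emph{clean} if $r=0$, and \emph{outlying} otherwise. Define
\[
Q_b^T=\bigotimes_{l\in D}\{(1-\zeta)P_l^r+\zeta P_l^{o_l}\}\ \otimes\ \bigotimes_{l\notin D}P_l^0 .
\]
This is the law of $y$ when the random effect is $b+rav$ and each error in $D$ is shifted, independently with probability $\zeta$, by $(o_l-r)az_l^\top v$.

A \emph{relation} is a finitely supported real function $\xi$ on types such that
\[
\sum_T\xi(T)Q_b^T=0\quad\text{for all }a,b,\qquad\qquad\sum_{T\ \rm clean}\xi(T)=1 .
\]
For a \emph{pairwise relation}, only the bivariate margins of the first sum are required to vanish. In both cases, comparing total masses shows that $\xi$ sums to $-1$ over the outlying types. We write $|\xi|_{\rm cl}$ and $|\xi|_{\rm out}$ for the sums of $|\xi|$ over the clean and the outlying types.

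\begin{lem}\label{lem:rel}
There exist
\begin{itemize}
\item[(i)] a relation with $|\xi|_{\rm cl}=|\xi|_{\rm out}=\kappa^{-d_i}$;
\item[(ii)] a relation with $|\xi|_{\rm cl}=1$ and $|\xi|_{\rm out}\le2\{8(d_i+1)\}^{d_i}\kappa^{-d_i}$;
\item[(iii)] a pairwise relation with $|\xi|_{\rm cl}=1$ and $|\xi|_{\rm out}\le C\zeta^{-2}$.
\end{itemize}
\end{lem}

\begin{proof}
The factors outside $D$ are common to all types, and we omit them.

(i) Let $A=(1-\zeta)/\zeta\ge1$. Then
\begin{multline*}
A\{(1-\zeta)P_l^0+\zeta P_l^1\}+(1-A)\{(1-\zeta)P_l^0+\zeta P_l^2\}\\
=(1-\zeta)(P_l^0+P_l^1)+(2\zeta-1)P_l^2 .
\end{multline*}
The right side is symmetric in $P_l^0$ and $P_l^1$, so the left side is unchanged when they are interchanged. Take the product over $l\in D$ of each version and expand. One is a combination of types with $r=0$, and the other of types with $r=1$. In each, the coefficients sum to one, and their absolute values sum to $(2A-1)^{d_i}=\kappa^{-d_i}$. Their difference is the required relation.

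(ii) For $S\subset\{1,\dots,N\}$, define the signed measure of total mass one
\[
E_l^S=(1-\zeta)P_l^0+\zeta P_l^{N+1}+(1-\zeta)\sum_{r\in S}(P_l^r-P_l^{N+1}).
\]
A product of fewer than $N$ of these is a polynomial of degree less than $N$ in the indicator vector of $S$. Hence
\begin{equation}\label{diff}
\sum_S(-1)^{|S|}\bigotimes_{l\in D'}E_l^S=0\qquad\text{for all }D'\subset D\text{ with }|D'|<N .
\end{equation}
For $S=\emptyset$, the product over $D$ is a single clean type. For $S\ne\emptyset$ and $r=\min S$, we can write
\begin{equation}\label{chi}
E_l^S=\sum_{o\ne r}\chi_o\{(1-\zeta)P_l^r+\zeta P_l^o\},
\end{equation}
where $\chi_o=A$ for $o\in\{0\}\cup(S\setminus\{r\})$, $\chi_{N+1}=1-|S|A$, and $\chi_o=0$ otherwise. Thus $\sum_o\chi_o=1$ and $\sum_o|\chi_o|\le2N/\zeta$. Taking $N=d_i+1$ and $D'=D$ gives a relation with $|\xi|_{\rm out}\le2^{N}(2N/\zeta)^{d_i}$. The claim follows from $\kappa\le2\zeta$.

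(iii) Take $N=3$, so that \eqref{diff} holds for all margins of order at most two. In \eqref{chi}, write $\chi=\chi'+s(\chi'-\chi'')$, where $\chi',\chi''$ are probability vectors on $\{o\ne r\}$ and $0\le s\le6/\zeta$. The bivariate margins of the product of \eqref{chi} over $D$ are polynomials of degree at most two in $s$. At $s=0,-1/2,-1$, this product is a probability mixture of outlying types. Lagrange interpolation at these three points reproduces all the margins at once, with absolute coefficients summing to at most $C(1+s)^2\le C\zeta^{-2}$.
\end{proof}

\subsection{The masking term}\label{s:mask}

Let $b\mapsto\xi_b$ be a measurable choice among the relations of Lemma~\ref{lem:rel} such that
\begin{equation}\label{feas}
|\Delta(b)|\,|\xi_b|_{\rm cl}\le\bar\varphi(b)\quad\text{for all }b,\qquad
\Gamma:=\int|\Delta(b)|\,|\xi_b|_{\rm out}\,db\le\zeta_2 .
\end{equation}
For each sign, draw $(b,T)$ from the density
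\[
p_\pm(b,T)=\frac1{1+\Gamma}\times
\begin{cases}
|\xi_b(T)|\,\bar\varphi(b)/|\xi_b|_{\rm cl}\ \pm\ \xi_b(T)\Delta(b)&T\text{ clean},\\
|\xi_b(T)\Delta(b)|\ \pm\ \xi_b(T)\Delta(b)&T\text{ outlying},
\end{cases}
\]
and then draw $y\sim Q_b^T$. By \eqref{feas}, $p_\pm\ge0$. Its sum over the clean types is $\varphi_\pm(b)/(1+\Gamma)$. Since $\int\Delta=0$, the outlying types have total mass $\Gamma/(1+\Gamma)$. So $p_\pm$ is a probability density, and the random effect $b'=b+rav$ follows $N(0,R_\pm)$ contaminated with probability at most $\zeta_2$. The two laws of $y$ differ by
\begin{equation}\label{same}
\frac2{1+\Gamma}\int\Delta(b)\sum_T\xi_b(T)Q_b^T\,db=0 .
\end{equation}

This construction is not yet of the form \eqref{model}, because the vector of shifts $k=(o_l-r)_{l\in D}$ is not a function of $b'$. We remove this randomization in the manner of \citet{DWW1951}. Partition $\mathbb R^q$ into cubes of diameter $\epsilon$. The vector $b'$ has a density and $k$ takes finitely many values. Each cube $\mathcal C$ can therefore be split into Borel sets $\mathcal C_{k_0}$, one for each value $k_0$, with
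\[
P(b'\in\mathcal C_{k_0})=P(b'\in\mathcal C,\ k=k_0).
\]
Define $k(b')=k_0$ on $\mathcal C_{k_0}$. Keep the law of $b'$, and set
\[
\zeta_{1il}=\zeta,\quad\delta_{il}(\cdot\mid b')=N\{k_l(b')az_l^\top v,1\}\quad(l\in D),\qquad\zeta_{1il}=0\quad(l\notin D).
\]
This is a model of the form \eqref{model}. It can be coupled with the previous construction so that the shifts and the error indicators agree, and the random effects lie in the same cube. Given these, the two responses are normal with identity covariance, and their means are within $M\sqrt{n_i}\,\epsilon$. The law of $y$ thus changes by at most $M\sqrt{n_i}\,\epsilon$ in total variation.

Every $k_l$ is a nonzero integer, and $r\ge1$ for outlying types. Also, $p_\pm$ does not depend on $a$. Hence, by dominated convergence, $\nu_1\to0$ and $\nu_2\to0$ as $a\to\infty$, uniformly in $\epsilon$. We carry out the construction independently in every cluster, with $a$ large and $\epsilon=1/(4mM\sqrt n)$. This gives two models in $\cP$ within total variation distance $1/2$.

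It remains to satisfy \eqref{feas}. Use relation (i) where $tV(b)\le\kappa^{d_i}$, and relation (ii) elsewhere. The first condition in \eqref{feas} then follows from \eqref{delta}, which also gives
\[
\Gamma\le Ct\kappa^{-d_i}\Big[1+\{8(d_i+1)\}^{d_i}\exp\{-\kappa^{d_i}/(8t)\}\Big].
\]
Let $t=c\min\{\zeta_2,1/(\bar d\log(\bar d+1))\}\kappa^{\bar d}$ with $c\le1/32$. Since $1\le d_i\le\bar d$ and $\kappa\le1$,
\[
\kappa^{d_i}/(8t)\ge4d_i\log(d_i+1)\ge d_i\log\{8(d_i+1)\}.
\]
Therefore $\Gamma\le2Cc\,\zeta_2$, which is at most $\zeta_2$ for a small enough constant $c$. \qed

\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prp}}\label{s:rest}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\Theta$ is bounded, Theorems~\ref{thm:main} and~\ref{thm:large} with $\alpha=1/m$ give bounds in expectation as $m\to\infty$.

(i) The limit exists because $\cB$ is nondecreasing. The bounds follow from Theorem~\ref{thm:lower}, and from Theorem~\ref{thm:main} with a fixed admissible $K\ge n$.

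(ii) Here $d=n$ and $\tau=1$. Let $c$ be the constant of Theorem~\ref{thm:large}. If $e^{-cn}\le\epsilon$, that theorem gives $\cB\le C'\epsilon$. Otherwise $n\le c^{-1}\log(1/\epsilon)$, and Theorem~\ref{thm:main} with the smallest admissible $K$ gives $\cB\le C'n^{C'}\epsilon$. In the other direction, if $\bar\nu\ge\epsilon/2$, then Theorem~\ref{thm:lower} gives $\cB\ge\epsilon/C'$. Otherwise $\kappa^n\ge\epsilon/2$, so that $n\le C'\log(3+1/\epsilon)$, and Theorem~\ref{thm:lower} gives $\cB\ge\epsilon/\{C'n\log(n+1)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp}]
We keep the notation of Section~\ref{s:lower}.

(i) In Section~\ref{s:mask}, use the pairwise relation of Lemma~\ref{lem:rel}(iii) for every $b$. By \eqref{delta}, condition \eqref{feas} holds with $t=c\zeta_2\zeta_1^2$. Equation \eqref{same} now holds for all bivariate margins. Fix $a$ so large that $\nu_1,\nu_2\le\bar\nu$, and let $\epsilon\to0$.

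(ii) Let $t=c\zeta_2A^{-d}$, with $c$ small enough that $\Gamma=A^d\int|\Delta|\le\zeta_2$. Give the random effect the density
\[
\big\{\varphi_\pm(b)+A^d(|\Delta|\mp\Delta)(b-av)\big\}/(1+\Gamma).
\]
Let the errors in $D$ follow $(1-\zeta)N(0,1)+\zeta N(-az_l^\top v,1)$, and leave the other errors uncontaminated. As $a\to\infty$, both overlaps tend to zero. Moreover, $\|y\|\to\infty$ in probability except in two cases: nothing is outlying, or the random effect and all $d$ errors in $D$ are outlying. Since $\zeta^dA^d=(1-\zeta)^d$, for $f$ vanishing at infinity,
\[
Ef(y)\to\frac{(1-\zeta)^d}{1+\Gamma}\int Ef(Zb+\ep^*)\,\{\bar\varphi(b)+|\Delta(b)|\}\,db,
\]
where $\ep^*\sim N(0,I)$. This limit does not depend on the sign.
\end{proof}

\end{document}
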